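# Deterministic Streaming Memory Comes in Whole Counters: An Exact Law for Attention and Other Statistics on a Finite Alphabet

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the leading term of the memory that a deterministic one-pass algorithm needs to approximate any finite family of continuous statistics of token frequencies. The alphabet and the accuracy are fixed, the horizon $T$ tends to infinity, the clock is free, and only retained state is charged. Outside finitely many threshold accuracies, optimal memory is $(m+o(1))\log_2T$ bits for an **integer** $m$. We give a geometric formula for the thresholds. For linear queries, the best error attainable with $m$ counters is the maximum, over sign-balanced query weights, of a partial concave envelope of the tokens' support function. The envelope may curve upward in at most $m$ directions. The integer law covers scalar-valued softmax attention on every finite alphabet and at every temperature. For unit-ball keys and queries on a grid of spacing at most $d^{-1/2}$, the integer is $\Theta_\ell(d/\varepsilon)$ when $d^{-\ell}\le\varepsilon\le c_\ell$. For rank queries on a fixed, large enough universe, it is exactly $\lfloor 1/(2\varepsilon)\rfloor$ away from the thresholds.

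## 1 Introduction

How many counters does a deterministic summary need? For attention on a fixed input grid and at constant accuracy, Anonymous (2026) proves that randomized memory is $\Theta(\ln\ln T)$ and deterministic memory is $\Theta(\ln T)$. The constant in the second bound holds all the dependence on geometry and accuracy, and that work places it only between a constant number of counters and a full histogram.

The gap reflects a missing general theory. With deletions, optimal algorithms are essentially linear sketches (Ganguly, 2008; Li et al., 2014). Without deletions, the best deterministic summaries are nonlinear, and they have been found one problem at a time (Misra and Gries, 1982; Liberty, 2013; Gupta et al., 2024). We determine the constant for every continuous problem on a finite alphabet.

**Fractions of a counter are useless.** Suppose an algorithm retains $2.9\log_2T$ bits. We show that another algorithm achieves arbitrarily nearly the same error with $(2+o(1))\log_2T$ bits. As a function of accuracy, the coefficient of $\log_2T$ is therefore an integer staircase. No assumption is made on how the first algorithm encodes its state.

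**Curvature counts the counters.** For linear queries, put a probability weight $\nu$ on the signed queries, and let $\sigma(\nu)$ be the largest weighted response of one token. The function $\sigma$ is convex. An algorithm with no counters achieves the concave envelope of $\sigma$. We prove that each additional counter permits exactly one additional direction of upward curvature. Thus any function above $\sigma$ whose Hessian has at most $m$ positive eigenvalues yields an $m$-counter algorithm. Conversely, every algorithm with fewer than $m+1$ counters yields such a function, in a weak sense.

**The formula can be evaluated.** Short arguments give the exact staircases for quantiles and for parallel counting. Two entropy calculations give matching bounds for high-dimensional attention.

**Scope.** All parameters are fixed before $T$ grows. The $o(1)$ depends on the alphabet, and we give no rate for it. The algorithms are branching programs, and we do not bound the cost of computing their transitions. Charging the clock raises the coefficient by at most one. At a threshold accuracy we only bracket the coefficient.

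## 2 Model and main results

Let $X$ be a finite alphabet and $\Delta_X$ its probability simplex. A *program* of horizon $T$ has a set of states for each time $0,\dots,T$. There is one start state, each state before time $T$ has one successor per token, and all states are reachable. The *width* is the largest number of states at one time. The *size* is the total number of states at times $1,\dots,T$.

A problem is a continuous function $D:\Delta_X\times\Delta_X\to[0,\infty)$ with $D(\mu,\mu)=0$. A program has *error at most $\varepsilon$* if $D(\mu,\mu')\le\varepsilon$ whenever nonempty words with frequency vectors $\mu,\mu'$ reach the same state at the same time. Let $S(\varepsilon,T)$ be the least $\log_2(\text{width})$ of such a program.

This covers estimating real statistics $\Phi_q(\mu)$ within $\varepsilon\Gamma_q(\mu)$ at every prefix, provided the following function is continuous:

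$$D(\mu,\mu')=\max_q\frac{|\Phi_q(\mu)-\Phi_q(\mu')|}{\Gamma_q(\mu)+\Gamma_q(\mu')}.\tag{1}$$

Indeed, finitely many intervals share a point exactly when they meet pairwise. A state then answers all queries correctly, so output feedback has no effect.

**The envelope.** Let $A\in[-1,1]^{U\times X}$ have finitely many rows, and let $a_x$ be its columns. Call the points of $\Delta=\Delta_U$ *prices*, and set

$$\sigma(\nu)=\max_{x\in X}\langle\nu,a_x\rangle .$$

A continuous $f:\Delta\to\mathbb R$ is *$m$-concave* if the following holds for every closed $(m+1)$-dimensional Euclidean ball $B\subset\Delta$ and every affine $\ell$: if $f\ge\ell$ on the sphere $\partial B$, then $f\ge\ell$ on $B$. For $m=0$ this is concavity. Define

$$f_m=\inf\{f:\ f\text{ is }m\text{-concave and }f\ge\sigma\}.\tag{2}$$

**Stable sets.** Let $K\subset\mathbb R^U$ be nonempty, closed, and closed under decreasing coordinates. If $y'\notin K$ and $y$ is a Euclidean nearest point of $K$, then $y'-y\ge0$. So $\nu=(y'-y)/\|y'-y\|_1$ is a price. Call $K$ *$m$-stable* if $f_m(\nu)\le\langle\nu,y\rangle$ for every such pair. With $\vee$ denoting coordinatewise maximum, put

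$$\varepsilon_m=\inf_{A}\ \inf_{K\ m\text{-stable}}\ \sup\{D(\mu,\mu'):\ A\mu\vee A\mu'\in K\}.\tag{3}$$

**Theorem 1 (Whole counters).** *Fix $X$ and $D$. Then $\varepsilon_0\ge\varepsilon_1\ge\dots\ge\varepsilon_{|X|-1}=0$. For every fixed $\varepsilon>0$,*

$$\#\{j:\varepsilon_j>\varepsilon\}\ \le\ \liminf_{T\to\infty}\frac{S(\varepsilon,T)}{\log_2T}\ \le\ \limsup_{T\to\infty}\frac{S(\varepsilon,T)}{\log_2T}\ \le\ \#\{j:\varepsilon_j\ge\varepsilon\}.$$

*In particular, the limit exists and is an integer unless $\varepsilon$ is one of the $\varepsilon_j$.*

For linear queries both infima in (3) disappear. Suppose the rows of $A$ come in opposite pairs $u,\bar u$, which can be arranged by appending $-A$. A price is *balanced* if $\nu_u=\nu_{\bar u}$ for all $u$.

**Theorem 2 (Linear queries).** *For estimating $A\mu$ within $\varepsilon$ in every coordinate, that is, for $D=\frac12\|A(\mu-\mu')\|_\infty$,*

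$$\boxed{\ \varepsilon_m=\max_{\nu\text{ balanced}}f_m(\nu).\ }$$

*The bounds of Theorem 1 also hold if an answer is required only at time $T$.*

**Corollary 3 (Evaluations).**

1. *For the rank queries $\mathbf 1[x\le j]$ on $X=[N]$, we have $\varepsilon_m=1/(2m+2)$ for $m\le N-2$.*
2. *For the $N$ coordinate means on $X=\{\pm1\}^N$, we have $\varepsilon_m=1-m/N$ for $m\le N$.*
3. *If $A_{ux}=\langle\alpha_u,\beta_x\rangle$ with $\max_u|\alpha_u|\cdot\max_x|\beta_x|\le\gamma$, then $\varepsilon_m\le2\gamma\sqrt{\ln|X|\,\ln|U|}/(m+1)$.*

**Attention.** A token is a key $k$ with a scalar value $v$. For a positive kernel $s_q(k)$, write $\mu(\cdot)$ for the token average and set

$$\Phi_q(\mu)=\frac{\mu(s_qv)}{\mu(s_q)},\qquad\Gamma_q(\mu)=\frac{\sqrt{\mu(s_q^2)\,\mu(v^2)}}{\mu(s_q)}.$$

This $\Gamma_q$ is the usual error scale $\|\mathrm{softmax}(Kq)\|_2\|V\|_F$. On a finite alphabet $|\Phi_q|=O(\mu(v^2))=O(\Gamma_q^2)$, so (1) is continuous under the convention $0/0=0$. Theorem 1 therefore applies to all finite sets of keys, scalar values and queries. This includes floating-point formats and any fixed temperature.

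The next theorem uses the grid model of Anonymous (2026). Keys and queries are the $M_{d,b}$ points of $2^{-b}\mathbb Z^d$ in the unit ball, values lie in $[-1,1]\cap2^{-b}\mathbb Z$, and $s_q(k)=e^{k^\top q}$.

**Theorem 4 (Counters for grid attention).** *Both the lower and upper limits of $S(\varepsilon,T)/\log_2T$ obey the following bounds.*

1. *They are $O(d/\varepsilon)$, with an absolute constant, for all $d\ge1$, $b\ge0$ and $0<\varepsilon\le1$.*
2. *For each integer $\ell\ge1$ there is $c_\ell>0$ such that they are at least $c_\ell d/\varepsilon$ whenever $4^b\ge d$ and $d^{-\ell}\le\varepsilon\le c_\ell$.*
3. *For fixed $d$ and $\varepsilon$ below a constant depending on $d$, they are $\Theta_d\big(\min\{M_{d,b},(\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1})^d\}\big)$, uniformly in $b$.*

## 3 A one-sided problem and its exact value

Label each state $s$ by the vector $z_s\in\mathbb R^U$ whose $u$th coordinate is the largest value of $\sum_tA_{ux_t}$ over words reaching $s$. This is the best upper bound on query $u$ that the state certifies. The *value* of a program $P$ at price $\nu$ is

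$$\operatorname{val}(P,\nu)=\frac1T\max_{s\text{ final}}\langle\nu,z_s\rangle .$$

We show that $f_m$ is the optimal value at every width exponent strictly between $m$ and $m+1$. The following facts are used throughout.

**Lemma 5.**

1. *Let $f$ be $m$-concave and $\phi$ be $C^2$. Suppose $f-\phi$ has a local minimum on a convex set $Q\subset\Delta$ at a relative interior point. Then the Hessian of $\phi$ along $Q$ has at most $m$ positive eigenvalues there.*
2. *A continuous function on $\Delta$ is $m$-concave if it is $C^2$ in the interior with at most $m$ positive Hessian eigenvalues.*
3. *If $f$ is $m$-concave and $\ell$ is affine, then $f-\ell$ attains its minimum over a polytope in $\Delta$ on a face of dimension at most $m$.*

*Proof.* For part 1, suppose there are $m+1$ positive directions. Then $f$ minus the tangent plane of $\phi$ is larger on the boundary of a small $(m+1)$-ball than at its center, a contradiction.

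For part 2, take a ball in the interior of $\Delta$ and $\kappa>0$. The function $f-\ell-\kappa|\nu|^2$ cannot have an interior minimum on the ball. Let $\kappa\to0$. All other balls are limits of interior ones.

For part 3, minimize $f-\ell-\kappa|\nu|^2$. Apply part 1 on the face containing the minimizer in its relative interior, and let $\kappa\to0$. ∎

**Proposition 6 (Lower bound).** *Fix $A$ and $\rho<m+2$. Every program of size at most $T^\rho$ has $\operatorname{val}(P,\nu)\ge f_m(\nu)-o(1)$, uniformly in $P$ and $\nu$. This includes all programs of width $T^r$ for a fixed $r<m+1$.*

The proof, in Appendix A, shows that the optimal value is itself $m$-concave. Given an $(m+1)$-ball of prices, an adversary steers the label toward a random target in the ball's $m+1$ directions. Far from the target, it uses prices on the boundary sphere. Near the target the program has few states, so the adversary faces a program with a strictly smaller exponent. The exponent can decrease only finitely often.

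### 3.1 Deterministic summaries

**Proposition 7 (Upper bound).** *Fix $A$, a price $\nu$, and $\eta>0$. For every sufficiently large power of two $T$, some program of width at most $T^{m+\eta}$ has value at most $f_m(\nu)+\eta$.*

The program sums the stream in $J$ nested levels and passes a price from each level to the next. At each price, the envelope curves downward on a subspace $E$ of codimension at most $m$. The level keeps its sum in the other $m$ directions and controls its sum along $E$ by gradient steps on the price.

If the sum along $E$ grows anyway, the level must pay for all its coordinates. The price has then moved a fixed distance in a direction of downward curvature, which earns a fixed credit. Enough credit pays for skipping a block entirely. So the number of expensive levels is bounded independently of $J$, and their share of the memory vanishes as $J$ grows. Appendix B gives the details.

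Together, the two propositions show that $f_m$ is Lipschitz and $m$-concave (see the end of Appendix B), and that $f_{m+1}\le f_m$.

## 4 Why the coefficient is an integer

Stable sets turn the one-sided value into a guarantee at all prefixes. Appendix C proves both directions.

**Lemma 8.** *If $\varepsilon>\varepsilon_m$, then $\limsup S(\varepsilon,T)/\log_2T\le m$.*

**Lemma 9.** *If $\liminf S(\varepsilon,T)/\log_2T<m+1$, then $\varepsilon_m\le\varepsilon$.*

*Proof of Theorem 1.* Since $f_{m+1}\le f_m$, the thresholds are nonincreasing. The exact histogram has width at most $(T+1)^{|X|-1}$, so Lemma 9 gives $\varepsilon_{|X|-1}=0$. The outer inequalities are Lemma 8 and the contrapositive of Lemma 9. ∎

*Proof of Theorem 2.* Let $\varepsilon^*$ be the stated maximum, and put

$$K=\{y:\ y_u+y_{\bar u}\le2\varepsilon^*\text{ for all }u\}.$$

An outward normal price $\nu$ at $y$ is balanced and supported on tight constraints. Hence $\langle\nu,y\rangle=\varepsilon^*\ge f_m(\nu)$, and $K$ is $m$-stable. If $A\mu\vee A\mu'\in K$, then $D(\mu,\mu')\le\varepsilon^*$. This gives $\varepsilon_m\le\varepsilon^*$.

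Conversely, a program with error $\varepsilon$ at time $T$ has $z_s(u)+z_s(\bar u)\le2\varepsilon T$ at each final state. Its value at every balanced price is thus at most $\varepsilon$. By Proposition 6, the lower limit of the width exponent is at least $m+1$ whenever $\varepsilon<\varepsilon^*$. Lemma 8 now gives $\varepsilon_m\ge\varepsilon^*$. ∎

## 5 Evaluating the envelope

This section proves Corollary 3. Appendix D proves Theorem 4.

**Ranks.** A balanced price puts total weight one on the thresholds $j$. Scan them in order, selecting a threshold whenever the current run, including it, has weight above $1/(m+1)$. At most $m$ are selected, and each remaining run has weight at most $1/(m+1)$.

Count exactly the tokens between consecutive selected thresholds. Each token leaves only one run uncertain, so this program has value at most $1/(2m+2)$. Its width is at most $(T+1)^m$, so Proposition 6 gives the same bound for $f_m$.

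For the converse, let $\mathbf e_{\pm j}$ denote the two signed rows of threshold $j$. Define

$$\pi_1=\mathbf e_{-1},\qquad\pi_j=\mathbf e_{+(j-1)}+\mathbf e_{-j}\ \ (2\le j\le m+1),\qquad\pi_{m+2}=\mathbf e_{+(m+1)}.$$

For tokens $x\le m+2$ we have $\langle\pi_j,a_x\rangle=\mathbf 1[j=m+2]-\mathbf 1[x=j]$. The prices of the form $\sum\lambda_j\pi_j$ with $\lambda\ge0$ make up an $(m+1)$-simplex. On the facet $\lambda_j=0$, token $j$ gives $\sigma\ge\lambda_{m+2}$. By Lemma 5(3), $f_m\ge\lambda_{m+2}$ on the whole simplex. The point with all $\lambda_j=1/(2m+2)$ is balanced.

**Coordinate means.** Counting the $m$ heaviest coordinates has value at most $1-m/N$ at a balanced price. For the converse, use the cube of prices $\nu_{\pm i}=(1\pm y_i)/(2N)$ with $y\in[-1,1]^N$. There $\sigma=\|y\|_1/N$, which is at least $1-m/N$ on every $m$-face. Lemma 5(3) gives the bound at the balanced point $y=0$.

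**Factorizations.** Let $H$ denote Shannon entropy in nats. Put $s=\gamma/(m+1)$ and, for $\beta>0$,

$$f(\nu)=\frac1\beta\ln\sum_xe^{\beta\langle\nu,a_x\rangle}+\beta s^2H(\nu)\ \ge\ \sigma(\nu).$$

Let $\mu_x\propto e^{\beta\langle\nu,a_x\rangle}$, $M_{ux}=\sqrt{\nu_u}A_{ux}\sqrt{\mu_x}$ and $\omega_u=w_u/\sqrt{\nu_u}$. The Hessian of $f$ in direction $w$ is

$$\beta\operatorname{Var}_{\mu}\langle w,a_x\rangle-\beta s^2|\omega|^2\ \le\ \beta\big(|M^\top\omega|^2-s^2|\omega|^2\big).$$

The factorization bounds the nuclear norm of $M$ by $\gamma$, so at most $m$ singular values exceed $s$. By Lemma 5(2), $f$ is $m$-concave. At a balanced price $f\le\beta^{-1}\ln|X|+\beta s^2\ln|U|$. Optimize over $\beta$. ∎

## 6 Related work

**Deterministic counting.** The closest earlier work is Wang (2024), building on the interval labels of Ajtai et al. (2022). Wang proves that $N$ frequencies within $T/(3(N-1))$ require width $\Omega(T/N)^{N-1}$, and that $N$ parallel bit counts within $T/3$ require width $T^{\Omega(N)}$. Unlike our bounds, these are not asymptotic. We borrow the coordinatewise labels and the idea of steering them toward a generic target. Arguments across many time scales also appear in Braverman et al. (2020) and Aden-Ali et al. (2022).

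Wang asks whether the parallel problem needs width $\Omega(T)^N$. Corollary 3 shows that its exponent is $\lceil N/3\rceil$ when $3\nmid N$.

**Nonlinear summaries.** Gupta et al. (2024) give a quantile sketch of $O(\varepsilon^{-1}(\log\varepsilon T+\log\varepsilon N))$ bits, which Wang proves optimal in order. Corollary 3 supplies the constant for fixed $N$. Their sketch also uses nested batches with rounding. Characterizations by linear sketches (Ganguly, 2008; Li et al., 2014; Kallaugher and Price, 2020) depend on deletions. We know of no earlier exact characterization for general insertion-only statistics.

**Attention.** Kochetkova et al. (2025) introduce the error scale used here. Chen et al. (2026) give nearly tight randomized bounds that suppress powers of $\log T$. Liberty et al. (2026) give static all-query coresets of $O(\sqrt d/\varepsilon)$ tokens at bounded radius. Theorem 4(3) reuses the moment summary and a conditioning lemma of Anonymous (2026), whose matching bounds for high accuracy assume $\varepsilon=T^{-\beta}$. Our lower bounds hold in that paper's model. Our upper bounds do not account for its workspace charge or its fixed finite control.

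**Envelopes and approachability.** Partially concave functions are classical in the study of equations for Hessian eigenvalues (Słodkowski, 1990; Harvey and Lawson, 2009; Blanc and Rossi, 2019). Lemma 10 is a version of the piecewise smooth approximation theorems of Bungart (1990) and Słodkowski (1990). Stable sets are those of Blackwell (1956), with $f_m$ in place of a minimax value. Lemma 9 parallels the converse of Spinat (2002). The price update is dual averaging (Nesterov, 2009). What is new here is the identity between these envelopes and streaming memory.

## 7 Conclusion

On a fixed finite alphabet, deterministic streaming memory is asymptotically a whole number of counters, apart from finitely many accuracies. That number is determined by a partial concave envelope. The rate of convergence, the behavior at the thresholds, and the exact coefficient with a charged clock remain open.

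## AI usage and reproducibility statement

This manuscript was produced by an AI system and has not been independently verified. It reports no experiments. Beyond textbook facts, the proofs use the theorem of sums, stated in Appendix B. Theorem 4(3) also uses two results of Anonymous (2026), stated in Appendix D.

## A Proof of the lower bound

Define

$$g_\rho(\nu)=\liminf_{T\to\infty}\ \min\{\operatorname{val}(P,\nu):\ P\text{ has horizon }T\text{ and size}\le T^\rho\},\qquad g=\inf_{\rho<m+2}g_\rho .$$

For $\rho<1$ there is no such program, and $g_\rho=+\infty$. Every value function lies between $\sigma$ and $1$ and is $1$-Lipschitz in $\ell_1$. So the same holds for $g$ and for $g_\rho$ with $\rho\ge1$. By compactness, the minimum at horizon $T$ is at least $g_\rho-o(1)$ uniformly in $\nu$. Proposition 6 therefore follows once $g$ is shown to be $m$-concave.

### A.1 Reducing the exponent

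By continuity, it suffices to treat an $(m+1)$-ball $B$ on which all coordinates are at least some $c>0$. Let it have center $o$, radius $\delta$ and direction space $E$. Suppose $g(\nu)\ge\langle\nu,p\rangle$ on $\partial B$; every affine function on $\Delta$ has this linear form. Put

$$\psi(\rho)=\min_{\nu\in B}\big(g_\rho(\nu)-\langle\nu,p\rangle\big).$$

**Claim.** *Let $\rho\ge1$ and $0<\alpha<1$ satisfy $\rho/(1-\alpha)<m+2$. If $\rho'>(\rho-(m+2)\alpha)/(1-\alpha)$, then $\psi(\rho)\ge\min\{0,\psi(\rho')\}$.*

Given $1\le\rho<m+2$, fix an admissible $\alpha$. The choice $m+2-\rho'=(1+\alpha)(m+2-\rho)$ satisfies the hypothesis, and $\alpha$ remains admissible as $\rho$ decreases. After finitely many steps the exponent is below $1$, where $\psi=+\infty$. The claim thus gives $\psi(\rho)\ge0$ for every $\rho<m+2$, as required.

### A.2 Proof of the claim

Take a program $P$ of size at most $T^\rho$. Set

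$$L=\lfloor T^{1-\alpha}\rfloor,\qquad R=\lfloor T/L\rfloor,\qquad\Lambda=\ln T,$$

and divide the first $RL$ times into $R$ blocks of length $L$. A state $s$ at time $t$ has *position* $Y_s=(z_s-tp)/L$. Write $\Pi_E$ for orthogonal projection onto $E$.

**A sparse target.** Call $s$ *near* $y\in E$ if $|\Pi_EY_s-y|\le2\Lambda$. Choose $y$ uniformly in the ball of radius $R/\Lambda$ in $E$. Each state is near $y$ with probability at most $(2\Lambda^2/R)^{m+1}$. Fix a $y$ with at most $T^\rho(2\Lambda^2/R)^{m+1}$ near states.

Call a block *crowded* if it holds more than a $\Lambda/R$ fraction of this bound. At most $R/\Lambda$ blocks are crowded. In every other block, the number of near states is at most

$$T^{\rho-(m+2)\alpha+o(1)}\le L^{\rho'}.$$

**The potential.** Define

$$\Psi(Y)=\min_{\nu\in B}\Big\{\langle\nu,Y-y\rangle+\frac\Lambda{2\delta}|\nu-o|^2\Big\}.$$

The minimizer $\nu(Y)$ is the projection of $o-(\delta/\Lambda)(\Pi_EY-y)$ onto $B$. It equals $\nabla\Psi(Y)$ and is $(\delta/\Lambda)$-Lipschitz. It lies on $\partial B$ when $|\Pi_EY-y|\ge\Lambda$. Since prices are nonnegative, $\Psi$ is nondecreasing in each coordinate.

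Let $s$ be a state at the start of a block. The states of the block reachable from $s$ form a subprogram of horizon $L$. Suppose its final state $s'$ has label $Lh$ in that subprogram, so that $h\in[-1,1]^U$. Concatenating words gives $z_{s'}\ge z_s+Lh$. Hence

$$\Psi(Y_{s'})-\Psi(Y_s)\ \ge\ \langle\nu(Y_s),h-p\rangle-O(1/\Lambda).\tag{4}$$

**Choosing the next state.** Put $C_1=(2+\|p\|_\infty)/c$. Use the first case that applies.

1. *$|\Pi_EY_s-y|\ge\Lambda$.* The subprogram has size at most $T^\rho\le L^{\rho''}$ for a fixed $\rho''<m+2$. So some $s'$ has $\langle\nu(Y_s),h\rangle\ge g(\nu(Y_s))-o(1)$. Since $\nu(Y_s)\in\partial B$, the increment in (4) is at least $-o(1)$.

2. *Some state $s''$ of the subprogram has $\|z_{s''}-z_s\|_\infty>C_1L$.* Labels decrease by at most one per step, so some coordinate $u$ has increased by more than $C_1L$. Continue through $s''$ to any $s'$. Then
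$$Y_{s'}-Y_s\ge C_1\mathbf e_u-(2+\|p\|_\infty)\mathbf 1.$$
This vector has nonnegative inner product with every price in $B$, so $\Psi$ does not decrease.

3. *Otherwise*, all states of the subprogram are near $y$, once $T$ is large. If the block is not crowded, the subprogram has size at most $L^{\rho'}$. Then some $s'$ gives an increment of at least $\psi(\rho')-o(1)$. If the block is crowded, any $s'$ gives at least $-O(1)$.

After $R$ blocks we reach a state $s$ with

$$\Psi(Y_s)-\Psi(0)\ge R\min\{0,\psi(\rho')\}-o(R).$$

Now $\Psi(0)\ge-|y|=-o(R)$. Continuing from $s$ to time $T$ shows, for every $\nu\in B$, that

$$\Psi(Y_s)\le\langle\nu,Y_s\rangle+o(R)\le R\big(\operatorname{val}(P,\nu)-\langle\nu,p\rangle\big)+o(R).$$

All error terms are uniform in $P$. Dividing by $R$ proves the claim. ∎

## B Deterministic summaries and their state counts

Let $n=|U|$ and $V=\mathbf 1^\perp$. For $0<\theta\le1/(6n)$ and $j\le3$, consider the enlarged simplices

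$$\Delta^{(j)}=\Big\{\nu:\ \sum_u\nu_u=1,\ \ \nu_u\ge-j\theta\text{ for all }u\Big\}.$$

On them $\|\nu\|_1\le2$, so $|\sigma|\le2$.

A *certificate* is a continuous $F\ge\sigma$ on $\Delta^{(2)}$ for which there are constants $\kappa,\delta,C>0$ with the following property. Every $\nu\in\Delta^{(2)}$ has a subspace $E\subset V$ of codimension at most $m$ and a vector $p\in V$ with $|p|\le C$ such that

$$F(\nu+w)\le F(\nu)+\langle p,w\rangle-\kappa|w|^2\qquad(w\in E,\ |w|\le\delta,\ \nu+w\in\Delta^{(2)}).\tag{5}$$

The function $6-|\nu|^2$ is a certificate. The minimum of two certificates is a certificate.

### B.1 Certificates approximate the envelope

**Lemma 10.** *For each $\nu_0\in\Delta$ and $\eta>0$, there are $\theta$ and a certificate $F$ with $F(\nu_0)\le f_m(\nu_0)+4\eta$.*

We use the following form of the theorem of sums (Crandall, Ishii and Lions, 1992, Theorem 3.2). Let $W$ be upper semicontinuous and $G$ lower semicontinuous, on compact subsets of a Euclidean space. Suppose $W(x)-G(y)-\frac\alpha2|x-y|^2$ is maximal at $(\hat x,\hat y)$. Then there are symmetric matrices $M\preceq M'$ such that:

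- $M$ is a limit of Hessians of quadratics touching $W$ locally from above, relative to its domain, at points $x_i\to\hat x$ with $W(x_i)\to W(\hat x)$;
- $M'$ is a limit of Hessians of quadratics touching $G$ locally from below at points $y_i\to\hat y$.

*Proof of Lemma 10.* If $m\ge n-1$, take $F=\sigma$ and $E=\{0\}$. Otherwise work in the affine hull of $\Delta$, and write $\lambda_{m+1}$ for the $(m+1)$st largest eigenvalue.

Choose an $m$-concave $f\ge\sigma$ with $f(\nu_0)\le f_m(\nu_0)+\eta$. On $\Delta^{(3)}$ define

$$G(\nu)=f\big((1-3n\theta)\nu+3\theta\mathbf 1\big)+\eta-\tfrac\eta8|\nu|^2 .$$

The argument of $f$ lies in $\Delta$. For small $\theta$ we have $G\ge\sigma$ and $G(\nu_0)\le f(\nu_0)+2\eta$. By Lemma 5(1), a quadratic touching $G$ from below at an interior point has $\lambda_{m+1}\le-\eta/4$.

Let $W$ be the pointwise infimum of all certificates. It is bounded and upper semicontinuous. It suffices to prove $W\le G$ on $\Delta^{(2)}$.

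Suppose instead that $\max(W-G)>0$. Maximize $W(x)-G(y)-\frac\alpha2|x-y|^2$ over $\Delta^{(2)}\times\Delta^{(3)}$. As $\alpha\to\infty$, the distance $|\hat x-\hat y|$ tends to zero, while $W(\hat x)-G(\hat y)\ge\max(W-G)$. So for large $\alpha$, the point $\hat y$ is interior to $\Delta^{(3)}$ and $W(\hat x)>\sigma(\hat x)$. The theorem of sums gives $\lambda_{m+1}(M)\le\lambda_{m+1}(M')\le-\eta/4$.

Consequently some quadratic $\phi$ with $\lambda_{m+1}<0$ touches $W$ from above at a point $x_*$ where $W(x_*)>\sigma(x_*)$. Adding a small multiple of $|\nu-x_*|^2$ makes the contact strict. We can then choose $r,\tau>0$ such that, within $\Delta^{(2)}$,

$$\phi-\tau\ge\sigma\ \text{ on }|\nu-x_*|\le2r,\qquad\phi-2\tau\ge W\ \text{ on }r\le|\nu-x_*|\le2r.$$

By compactness, a finite minimum $F_1$ of certificates satisfies $F_1<\phi-\tau$ on this shell. Let $F_2=\min\{F_1,\phi-\tau\}$ on the ball of radius $2r$, and let $F_2=F_1$ elsewhere. Then $F_2$ is continuous and $\sigma\le F_2\le F_1$.

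Where $F_2=F_1$, condition (5) is inherited from $F_1$. Every other point lies within $r$ of $x_*$. There (5) holds for $|w|\le r$, with $p=\nabla\phi$ and $E$ spanned by the negative eigenvectors of the Hessian of $\phi$. Thus $F_2$ is a certificate with $F_2(x_*)<W(x_*)$, a contradiction. ∎

### B.2 The program

Fix a certificate with $\delta\le\theta$, and put $\gamma=\kappa\delta^2$. We will choose an integer $J$ and then $\zeta\le1/J$. Write $T=R_1\cdots R_J$, where each $R_j$ is a power of two at most $R=2T^{1/J}$.

Fix a lattice in $V$ of covering radius at most $\zeta$. For $h\in\mathbb R^U$, let $[h]$ be a lattice point nearest to $\Pi_Vh$.

A call $\mathrm{Block}(j,\nu,k)$ reads $R_1\cdots R_j$ tokens. It defines a vector $h$ and returns only $[h]$. The coordinate sum of $h$ is used in the analysis and is never stored. The call applies the first rule that fits.

1. If $\nu_u<-\theta$ for some $u$, ignore the tokens and set $h=\mathbf 1+(3/\theta)\mathbf e_u$.
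2. If $\gamma k\ge3$, ignore the tokens and set $h=\mathbf 1$.
3. If $j=0$, set $h=a_x$ for the token $x$.
4. Otherwise take $E,p$ from (5) at $\nu$, and set $Z_0=0$. For $i=1,\dots,R_j$:
   - Let $w_i$ be the projection of $\zeta\,\Pi_E(Z_{i-1}-(i-1)p)$ onto the ball of radius $\delta$.
   - Call the step *saturated* if $|w_i|=\delta$. Put $k_i=k+1$ in that case, and $k_i=k$ otherwise.
   - Run $\mathrm{Block}(j-1,\nu+w_i,k_i)$, whose vector is $h_i$, and set $Z_i=Z_{i-1}+[h_i]$.

   Finally, define $h$ by $\Pi_Vh=Z_{R_j}/R_j$, with coordinate sum equal to the average coordinate sum of the $h_i$.

The program is $\mathrm{Block}(J,\nu_0,0)$. Rule 1 and the bound $\delta\le\theta$ keep all prices in $\Delta^{(2)}$.

### B.3 Correctness

Under rule 4, $h$ is within $\zeta$ of the average of the $h_i$. By induction, every call therefore satisfies

$$|h|\le\sqrt n+3/\theta+1,\qquad h\ \ge\ (\text{mean of }a_x\text{ over its block})-j\zeta\mathbf 1.\tag{6}$$

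We claim that it also satisfies

$$\langle\nu,h\rangle\le F(\nu)+\gamma k+C_2\,j\zeta,\tag{7}$$

where $C_2$ is independent of $J$, $\zeta$ and $T$.

Under rule 1 the left side is at most $-2\le F(\nu)$. Under rule 2 it equals $1\le F(\nu)+3$. Under rule 3 it is at most $\sigma(\nu)$.

Under rule 4, note that $\gamma k_i\le\gamma k+\kappa|w_i|^2$. The induction hypothesis at $\nu+w_i$, combined with (5), gives

$$\langle\nu,h_i\rangle\le F(\nu)+\gamma k+C_2(j-1)\zeta-\langle w_i,h_i-p\rangle.\tag{8}$$

Consider

$$\Theta(Y)=\max_{w\in E,\ |w|\le\delta}\Big\{\langle w,Y\rangle-\frac{|w|^2}{2\zeta}\Big\}.$$

This function is nonnegative, vanishes at zero, and has a $\zeta$-Lipschitz gradient. Its gradient at $Z_{i-1}-(i-1)p$ is $w_i$. Therefore

$$0\le\Theta(Z_{R_j}-R_jp)\le\sum_i\langle w_i,[h_i]-p\rangle+\frac\zeta2\sum_i\big|[h_i]-p\big|^2.$$

Since $w_i\in V$, replacing $[h_i]$ by $h_i$ changes each inner product by at most $\delta\zeta$. By (6), the average of $\langle w_i,h_i-p\rangle$ is then at least $-O(\zeta)$. Averaging (8) proves (7).

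The final state stores the top sum, which determines $\Pi_Vh$. Let $h^*$ be the vector with this projection and with $\langle\nu_0,h^*\rangle=F(\nu_0)+(C_2+1)J\zeta$. By (7), $h^*\ge h+J\zeta\mathbf 1$. By (6), $h^*$ dominates the mean of every word reaching that state. The program's value is thus at most $F(\nu_0)+(C_2+1)J\zeta$.

### B.4 Width

The state is the list of current sums $Z$ of the open rule-4 calls. These sums and the time determine all prices, subspaces, counts $k$ and indices $i$.

Every sum is a lattice point of norm $O(R)$, so it has $O(R^n)$ possible values. If its current step is unsaturated, it also satisfies

$$|\Pi_E(Z-(i-1)p)|<\delta/\zeta .$$

Given the sums above it, it then lies in a tube with at most $m$ long directions. A volume bound leaves $O(R^m)$ possibilities. These constants may depend on $\zeta$ and $J$, but not on $T$.

By rule 2, at most $k_0=\lceil3/\gamma\rceil$ open calls are saturated at once. The width is therefore

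$$O\big(R^{mJ+nk_0}\big)=O\big(T^{m+nk_0/J}\big).$$

The number $k_0$ does not depend on $J$. Choose the certificate by Lemma 10, then $J$ large, and then $\zeta$ small. This proves Proposition 7. ∎

Proposition 7 gives $g\le f_m$ for the function $g$ of Appendix A, and that appendix gives $g\ge f_m$. Hence $f_m=g$ is Lipschitz and $m$-concave.

## C From one-sided values to all prefixes

### C.1 Proof of Lemma 8

Choose $A$ and an $m$-stable $K$ for which the supremum in (3) is below $\varepsilon$. By compactness, there is $\tau>0$ such that

$$\operatorname{dist}(A\mu\vee A\mu',K)\le\tau\quad\Longrightarrow\quad D(\mu,\mu')\le\varepsilon .$$

Every $A\mu$ lies in $K$. Otherwise its nearest point $y$ would give $\sigma(\nu)\ge\langle\nu,A\mu\rangle>\langle\nu,y\rangle\ge f_m(\nu)$.

Let $\xi$ be a small negative power of two. Store the whole word until a large time $t_0$ that is a power of two. Afterward, divide each interval $[2^a,2^{a+1}]$ into $1/\xi$ equal phases. At the start of each phase, store a vector $y'\in[-1,1]^U\cap\xi^2\mathbb Z^U$ that dominates the current $A\mu$. Initially, obtain $y'$ by rounding $A\mu$ upward.

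Let $y$ be a nearest point of $K$ to $y'$. Let $\nu$ be the corresponding price, or any fixed price if $y'\in K$. During the phase, run the program of Proposition 7 at $\nu$ with $\eta=\xi$. Only finitely many prices occur, so one $t_0$ suffices for all of them.

The final label of that program, divided by the phase length, is a vector $h\in[-1,1]^U$. Stability gives

$$\langle y'-y,h-y\rangle\le\xi\,\|y'-y\|_1 .$$

Let $\lambda\in[\xi/2,\xi]$ be the phase's share of the stream so far. Replace $y'$ by $(1-\lambda)y'+\lambda h$, rounded upward to the grid. This preserves domination. Expanding the squared distance to $y$ gives

$$\operatorname{dist}^2(y'_{\rm new},K)\le(1-\xi/2)\operatorname{dist}^2(y',K)+O(\xi^2),$$

with a constant depending only on $|U|$. Hence $\operatorname{dist}(y',K)=O(\sqrt\xi)$ at all times.

Within a phase, every word reaching the current state has $A\mu\le y'+2\xi\mathbf 1$. Distance to $K$ is nondecreasing in each coordinate, so the error is at most $\varepsilon$ for small $\xi$. The width is $O(T^{m+\xi})$. Let $\xi\to0$. ∎

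### C.2 Proof of Lemma 9

Choose $0<r_0<r<m+1$ such that programs of error at most $\varepsilon$ and width at most $T^{r_0}$ exist for infinitely many $T$.

The *cell* of a state is the set of frequency vectors of the words reaching it. Call a state at time $t$ *$\Lambda$-good* if $t\ge\Lambda$ and its program has error at most $\varepsilon$, horizon at least $\Lambda t$, and width at most $t^r$. For any $\Lambda$, all states at time $\lceil T^{r_0/r}\rceil$ of the programs above are $\Lambda$-good once $T$ is large.

Let $\mathcal C$ be the family of nonempty compact convex sets $C\subset\Delta_X$ with the following property: for every $\Lambda$, the set $C$ lies within distance $1/\Lambda$ of the cell of some $\Lambda$-good state. This family contains all singletons and is compact in the Hausdorff metric. By continuity, $D\le\varepsilon$ on $C\times C$ for every $C\in\mathcal C$.

Fix any $A$, and put

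$$z(C)_u=\max_{\mu\in C}(A\mu)_u,\qquad K=\{y:\ y\le z(C)\text{ for some }C\in\mathcal C\}.$$

The set $K$ is nonempty, closed, and closed under decreasing coordinates.

**Growth.** *For $C\in\mathcal C$, a price $\nu$, and $0<\lambda\le1/2$, there is a compact convex $C'\subset\Delta_X$ with*

$$(1-\lambda)C+\lambda C'\in\mathcal C,\qquad\langle\nu,z(C')\rangle\ge f_m(\nu).$$

To prove this, take $\Lambda$-good states for $C$, at times $t$, with $\Lambda\to\infty$. Append $R=\lceil\ln t\rceil$ blocks of length $L=\lfloor\lambda t/((1-\lambda)R)\rfloor$. Each block's subprogram has width at most $t^r=L^{r+o(1)}$. By Proposition 6, we can choose successive end states whose cells $C_i$ in their subprograms satisfy $\langle\nu,z(C_i)\rangle\ge f_m(\nu)-o(1)$.

The last state is $(\Lambda/2)$-good. Its cell contains the Minkowski average, weighted by length, of the old cell and $C_1,\dots,C_R$. Every point of $\frac1R\sum_i\operatorname{conv}C_i$ is within $R^{-1/2}$ of $\frac1R\sum_iC_i$: sample independently from each $C_i$ with the prescribed mean and bound the variance. Let $C'$ be a subsequential limit of $\frac1R\sum_i\operatorname{conv}C_i$. Since $z$ is continuous and Minkowski linear, $C'$ has both properties.

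**Stability.** Let $y\le z(C)$ be a nearest point of $K$ to $y'\notin K$, with price $\nu$. Growth gives $y+\lambda(z(C')-y)\in K$. This point is no closer to $y'$ than $y$ is, so $\langle\nu,z(C')-y\rangle\le O(\lambda)$. Letting $\lambda\to0$ gives $f_m(\nu)\le\langle\nu,y\rangle$.

**Accuracy.** Take the rows of $A$ to be a $\tau$-net of the unit sphere of $\mathbb R^X$. Then $A\mu\le z(C)$ implies $\operatorname{dist}(\mu,C)\le2\tau$, by testing with the row closest to the separating direction. So if $A\mu\vee A\mu'\in K$, both vectors are within $2\tau$ of one member of $\mathcal C$. Uniform continuity gives $D(\mu,\mu')\le\varepsilon+o(1)$ as $\tau\to0$. Hence $\varepsilon_m\le\varepsilon$. ∎

## D Completing the attention bounds

### D.1 The upper bound $O(d/\varepsilon)$

First consider the linear problem with tokens $(k,\pm)$, responses $\pm e^{k^\top q}$, and accuracy $\eta$. Let $\pi_j$ round to a $2^{-j}$-net of the unit ball with at most $(3\cdot2^j)^d$ points, taking $\pi_0=0$.

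The feature map $\varphi(k)=(k^{\otimes i}/\sqrt{i!})_{i\ge0}$ satisfies $\langle\varphi(k),\varphi(q)\rangle=e^{k^\top q}$. It is bounded and Lipschitz on the unit ball, with absolute constants. For $j\ge1$, the matrix

$$\pm\big(e^{\pi_j(k)^\top\pi_j(q)}-e^{\pi_{j-1}(k)^\top\pi_{j-1}(q)}\big)$$

therefore has a factorization with $\gamma=O(2^{-j})$. It has $e^{O(dj)}$ distinct rows and columns. By Corollary 3(3), after rescaling, accuracy $\eta2^{-j/2}/5$ for this matrix costs $O(dj2^{-j/2}/\eta)$ counters.

The term $j=0$ costs one counter. Stop when the remaining kernel error is below $\eta/2$. The errors sum to less than $\eta$, and the counters sum to $O(d/\eta)$.

Use one copy for the denominator. Use a second for the numerator, feeding it $2^b|v|$ copies of $(k,\operatorname{sign}v)$ and storing its own clock in one more counter. Its horizon $2^bT$ has logarithm $(1+o(1))\log_2T$. Since $s_q\ge1/e$, the normalized errors are at most

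$$\eta\le e\eta\,\mu(s_q)\qquad\text{and}\qquad\eta\,\mu(|v|)\le e\eta\sqrt{\mu(s_q^2)\mu(v^2)}.$$

By Cauchy–Schwarz $|\Phi_q|\le\Gamma_q$, so the ratio has error at most $\frac{2e\eta}{1-e\eta}\Gamma_q$. Take $\eta=\varepsilon/(3e)$. This proves Theorem 4(1).

### D.2 From attention to kernel means

Given a stream of keys, insert $(k,0)$ and then $(0,1)$ for each key $k$. The attention output is $1/(1+\bar Z_q)$, where $\bar Z_q\in[1/e,e]$ is the mean of $e^{k^\top q}$ over the given keys. Also $\Gamma_q\le e^2$. An attention program of error $\varepsilon$ thus determines every $\bar Z_q$ within

$$e^2(1+e)^2\varepsilon\le103\,\varepsilon,$$

with the same width exponent.

### D.3 The lower bound in high dimension

**Lemma 11.** *Let tokens and rows be indexed by $[r]\times\{\pm1\}^N$, with*

$$A_{(i,u),(j,x)}=\mathbf 1[i=j]\,\sinh\big(\langle u,x\rangle/4N\big).$$

*Then $\varepsilon_m\ge1/(200r)$ for all $m\le Nr/10$.*

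*Proof.* Consider the polytope of prices $\nu=\frac1r(\nu_1,\dots,\nu_r)$, where $\nu_i$ is a distribution on $\{\pm1\}^N$ with mean $b_i$.

Draw $u\sim\nu_i$. Independently, draw $x$ with independent coordinates and mean $b_i$. For $Y=\langle u,x\rangle/4N$ we have

$$|Y|\le\tfrac14,\qquad\mathbb EY=\frac{|b_i|^2}{4N},\qquad\mathbb EY^2\le\frac{|b_i|^2+1}{16N}.$$

On this range $\sinh Y\ge Y-Y^2/20$. Averaging over $i$ gives

$$r\,\sigma(\nu)\ \ge\ \frac1{5Nr}\sum_i|b_i|^2-\frac1{320}.\tag{9}$$

Define

$$\phi(\nu)=\frac1{5Nr}\sum_i\Big(|b_i|^2+\tfrac15H(\nu_i)\Big),$$

and let $\nu^*$ minimize $rf_m-\phi$ on the polytope. Since $f_m$ is Lipschitz and entropy has infinite slope at the boundary, $\nu^*$ is in the relative interior.

Let $\Sigma_i$ be the covariance of $\nu_i^*$. In the direction $w_u=\nu_i^*(u)\langle u-b_i,\xi\rangle$, the Hessian of $\phi$ is a positive multiple of

$$2|\Sigma_i\xi|^2-\tfrac15\,\xi^\top\Sigma_i\xi .$$

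By Lemma 5(1), at most $m\le Nr/10$ of the $Nr$ eigenvalues of $\Sigma_1,\dots,\Sigma_r$ exceed $1/10$. These $Nr$ eigenvalues have mean at most one.

Add uniform noise on $[-\frac12,\frac12]^N$ to $u/2$. The result has differential entropy $H(\nu_i^*)$ and covariance $\Sigma_i/4+I/12$. Gaussians maximize entropy for a given covariance, so

$$H(\nu_i^*)\le\sum_{\lambda}\tfrac12\ln\frac{\pi e(1+3\lambda)}6,$$

where $\lambda$ runs over the eigenvalues of $\Sigma_i$. Applying Jensen's inequality to the large eigenvalues gives

$$\frac1{Nr}\sum_iH(\nu_i^*)\le\tfrac12\ln\frac{\pi e}6+\tfrac12\ln1.3+\tfrac1{20}\ln31<0.48 .$$

The uniform price $\nu_0$ is balanced, and $\phi(\nu_0)=(\ln2)/25$. Minimality of $\nu^*$ and (9) now yield

$$rf_m(\nu_0)\ge\phi(\nu_0)+r\sigma(\nu^*)-\phi(\nu^*)\ge\frac{\ln2-0.48}{25}-\frac1{320}>\frac1{200}.\qquad∎$$

*Proof of Theorem 4(2).* Take $c_\ell\le4^{-\ell^2}$, so that $d\ge4^\ell$ and $b\ge\ell$. Let $N$ be the power of four with $d/16<N\le d/4$. For $\ell$-subsets $I,I'$ of the last $d-N$ coordinates, and signs $\xi_0$ and $(\xi_i)_{i\in I'}$, use

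$$k=\Big(\frac x{2\sqrt N},\ 2^{-\ell}\mathbf 1_I\Big),\qquad q=\Big(\frac{\xi_0u}{2\sqrt N},\ 2^{-\ell}\sum_{i\in I'}\xi_i\mathbf e_i\Big).$$

These vectors lie in the unit ball. They lie on the grid because $2\sqrt N$ and $2^\ell$ are powers of two not exceeding $2^b$. Averaging over the signs gives

$$\mathbb E_\xi\Big[e^{k^\top q}\,\xi_0\prod_{i\in I'}\xi_i\Big]=\mathbf 1[I=I']\,\sinh(4^{-\ell})^\ell\,\sinh\frac{\langle u,x\rangle}{4N}.$$

By Appendix D.2, attention therefore solves the problem of Lemma 11, for any $r\le\binom{d-N}\ell$, with error at most $103\cdot4^{\ell^2}\varepsilon$.

Choose $c=c(\ell)>0$ with $103\cdot4^{\ell^2}c<1/200$ and $c\le(3/(4\ell))^\ell$. For $d^{-\ell}\le\varepsilon\le c$, put $r=\lfloor c/\varepsilon\rfloor$. Then $1\le r\le\binom{d-N}\ell$, and the error is below $1/(200r)$. Lemma 11 and Theorem 1 give a coefficient of at least $Nr/10\ge cd/(320\varepsilon)$. Take $c_\ell\le c/320$. ∎

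### D.4 Fixed dimension

Anonymous (2026, Section 3.1) shows that two summaries achieve error $\varepsilon$. One is the histogram of counts and value sums. The other holds the moments $\sum k^\alpha$ and $\sum vk^\alpha$ for $|\alpha|\le h$, where $(h+1)!\ge128e^2/\varepsilon$. Stored exactly, they use $2M_{d,b}$ and $2\binom{d+h}d$ counters respectively, each of $\log_2T+O_{b,h}(1)$ bits. Since $h=O(\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1})$, the upper bound follows.

For the lower bound we use Lemma 6 of that paper. Put $a=2^{-\lceil\log_2(2\sqrt d)\rceil}$, and let $p$ be a power of two with $1\le p\le a2^b$. The $n=(p+1)^d$ keys in $\{0,a/p,\dots,a\}^d$ lie on the grid and in the unit ball. Their kernel matrix $G$ satisfies

$$\lambda_{\min}(G/n)\ge\big[(p+1)^2(16/a)^{2p}\,p!\big]^{-d}.$$

Order these keys arbitrarily. Inverting $G$ and using Appendix D.2, an attention program answers rank queries on them within $103\varepsilon/\lambda_{\min}(G/n)$.

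Take $p$ to be the largest power of two not exceeding

$$\min\{a2^b,\ c'\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}\},$$

where $c'=c'(d)$ is small. For small $\varepsilon$, the rank error is then at most $\sqrt\varepsilon<1/(2n)$. Corollary 3(1) forces $n-1$ counters. Since $M_{d,b}=\Theta_d(2^{bd})$, this has the stated order.

If $a2^b<1$, then $M_{d,b}=O_d(1)$. In that case the two keys $0$ and $\mathbf e_1$ force one counter by the same argument. This proves Theorem 4(3). ∎
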